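\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\conv}{\mathrm{Conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lf}{\lambda_{\rm fix}}
\newcommand{\ls}{\lambda_{\rm sw}}
\newcommand{\rf}{\rho_{\rm fix}}
\newcommand{\rs}{\rho_{\rm sw}}
\newcommand{\psign}{\textnormal{\textsc{projection-sign}}}

\title{Symmetric polytopic uncertainty for linear systems:\\ Tractable and undecidable cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems whose matrix lies in a polytope of \emph{symmetric} matrices. Of the eight stability and stabilizability questions classified by Vlassis and Jungers, six then reduce to a test on the vertices or to a semidefinite program. We show that the other two, stabilizability by switching in continuous and in discrete time, are undecidable, already for a segment between two symmetric rational matrices of a fixed (large) size.

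In continuous time we give two sharp conditions for tractability. Switching does no better than the best fixed matrix if all off-diagonal entries are nonnegative, or if the distance from that matrix to each vertex is at most the gap between its two largest eigenvalues. The problem becomes undecidable when we allow both a single negative pair of off-diagonal entries and a distance of $1+\varepsilon$ times the gap. In discrete time neither condition helps: the problem is undecidable for two symmetric matrices with positive entries, arbitrarily close to a rank-one projection.
\end{abstract}

\section{Introduction}

Most questions of robust control are computationally hard for general matrices, and the usual response is to exploit the structure of the model. Symmetry is among the most helpful structures. It turns the spectral radius into a norm, and it provides a Lyapunov function for free. In this paper we ask how much of the hardness it removes.

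We consider the discrete-time and continuous-time systems
\begin{align}
x(t+1)&=A(t)\,x(t),\\
\dot x(t)&=A(t)\,x(t),
\end{align}
where $x(t)\in\re^n$ and $A(t)$ belongs to a polytope $P=\conv\{A_1,\dots,A_m\}$. With \emph{fixed uncertainty}, $A(t)$ is constant. With \emph{switching uncertainty}, it is any sequence (resp.\ measurable function) with values in $P$, called a \emph{signal}. We call $P$ \emph{symmetric} if its vertices are symmetric matrices, and a \emph{segment} if $m=2$.

\begin{problem}{\tt[Symmetric stabilizability]}
Given the rational vertices of a symmetric polytope, does some matrix in it (resp.\ some signal) make all trajectories tend to zero?
\end{problem}

\begin{problem}{\tt[Symmetric stability]}
Given the rational vertices of a symmetric polytope, does every matrix in it (resp.\ every signal) make all trajectories tend to zero?
\end{problem}

Two problems, two kinds of time and two kinds of uncertainty give eight questions. Without symmetry, Vlassis and Jungers \cite{VJ} proved or collected NP-hardness results for seven of them, and left continuous-time switched stabilizability open. They also noted that the known result on discrete-time switched stabilizability concerns switching among the vertices only. After their first theorem, they remark that minimizing the spectral radius is tractable for symmetric matrices. Our question is whether this remark extends to their whole table.

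The question has practical content. Thermal networks, diffusion and linearized epidemics on undirected graphs, and gradient flows of quadratic energies all lead to symmetric matrices. Often these are also \emph{Metzler}, meaning that their off-diagonal entries are nonnegative (see \cite{BCV15} for switched Metzler models). Negative entries describe antagonistic links \cite{Altafini}. In each case one wants to know whether a schedule of configurations can do better than the best constant mixture of them.

To measure this, let $\Phi(t)$ be the transition matrix of a signal, let $\|\cdot\|$ be the Euclidean norm or its operator norm, and let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be the eigenvalues of a symmetric matrix $A$. The best fixed and switched rates are
\begin{align*}
\lf&=\min_{A\in P}\lambda_1(A), &
\ls&=\inf_{A(\cdot)}\limsup_{t\to\infty}\tfrac1t\log\|\Phi(t)\| &&\text{(continuous time)},\\
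\rf&=\min_{A\in P}\|A\|, &
\rs&=\inf_{A(\cdot)}\limsup_{t\to\infty}\|\Phi(t)\|^{1/t} &&\text{(discrete time)}.
\end{align*}
There is some reason to expect $\ls=\lf$ for segments. By the Golden--Thompson inequality \cite[Section IX.3]{Bhatia}, the spectral radius of $e^{sA_1}e^{tA_2}$ is at least that of $e^{sA_1+tA_2}$. Thus a periodic signal with two phases never beats its own average.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Stabilizability} & \multicolumn{2}{c|}{Stability}\\
\hline
 & Switched & Fixed & Switched & Fixed\\
\hline
Continuous-time & Undecidable (Thm.~\ref{t-ct}) & SDP & P & P\\
\quad Metzler & SDP (Thm.~\ref{t-easy}) & SDP & P & P\\
\hline
Discrete-time & Undecidable (Thm.~\ref{t-pd}) & SDP & P & P\\
\quad positive entries & Undecidable (Thm.~\ref{t-pos}) & SDP & P & P\\
\hline
\end{tabular}
\caption{Symmetric polytopes. P stands for polynomial time, and SDP for a reduction to one semidefinite program. The last three columns are classical.}
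\label{tab}
\end{table}

Table~\ref{tab} gives the answer. The equality $\ls=\lf$ holds under either of two natural conditions (Theorem~\ref{t-easy}), but it can fail for segments in dimension three (Corollary~\ref{c-three}). Just outside the two conditions, stabilizability is undecidable and $\ls$ cannot be approximated (Theorem~\ref{t-ct}). In discrete time, undecidability persists even under both conditions (Theorem~\ref{t-pos}). All the undecidability results hold for segments in a fixed dimension.

The closest earlier results concern nonsymmetric matrices. For discrete-time switching among the vertices, the best rate is the lower spectral radius, which Tsitsiklis and Blondel \cite{TB} showed to be inapproximable by a reduction from matrix mortality. Mortality has recently been shown undecidable even in dimension two \cite{QSDL}. It cannot occur in continuous time or for positive definite matrices, where all transition matrices are invertible. On the stability side, boundedness of all trajectories is undecidable in discrete time \cite{BT,BC}. Shevchenko, Liu and Liu \cite{SLL} have recently extended this to continuous time, including Metzler systems. Those problems become easy for symmetric matrices, so their difficulty depends on a lack of symmetry. We show that the difficulty of stabilization does not.

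\section{Stability, and stabilizability with fixed uncertainty}

We first recall why six of the questions are easy (see, e.g., \cite{LA,VB}). The functions $\lambda_1(A)$ and $\|A\|$ are convex on symmetric matrices. Hence, if all vertices are stable, $\|x(t)\|$ decreases exponentially along every signal. Fixed and switched stability are therefore both equivalent to $A_i\prec0$ for all $i$ in continuous time, and to $-I\prec A_i\prec I$ for all $i$ in discrete time. Gaussian elimination checks these conditions in polynomial time.

Fixed stabilizability asks for a probability vector $\pi$ with $\sum_i\pi_iA_i\prec0$, resp.\ $-I\prec\sum_i\pi_iA_i\prec I$. This is a semidefinite feasibility problem. In particular it is decidable, and $\lf$ and $\rf$ can be computed to any prescribed accuracy in polynomial time.

\section{Continuous-time stabilizability: switching versus fixed uncertainty}

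In this section we give two conditions under which switching brings no gain, and then a mechanism by which it does bring one.

\subsection{Two tractable cases}

\begin{theorem}\label{t-easy}
Let $P$ be a symmetric polytope, and let $A_*$ minimize $\lambda_1$ on $P$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] all the vertices are Metzler;
\item[(b)] $\|A_i-A_*\|\le\lambda_1(A_*)-\lambda_2(A_*)$ for all $i$.
\end{itemize}
Then $\ls=\lf$, and the continuous-time system is stabilizable by switching if and only if $P$ contains a negative definite matrix.
\end{theorem}

\begin{proof}
Put $\lambda=\lf$. It suffices to find an initial state from which $\|x(t)\|\ge e^{\lambda t}$ for every signal.

(a) We have $\lambda_1(A)=\max\{\operatorname{tr}(AX):X\succeq0,\ \operatorname{tr}X=1\}$. By the minimax theorem, one such $X$ satisfies $\operatorname{tr}(AX)\ge\lambda$ for all $A\in P$. Define a unit vector $v$ by $v_i=\sqrt{X_{ii}}$. Since $X_{ij}\le v_iv_j$ and $A$ is Metzler, $v^\top Av\ge\lambda$ for all $A\in P$.

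Start from the all-ones vector $\one$. The coordinates of $x(t)$ remain positive. Writing $A(t)=(a_{ij})$, we have for almost all $t$
\[
\frac{d}{dt}\sum_iv_i^2\log x_i
=\sum_ia_{ii}v_i^2+\sum_{i<j}a_{ij}\Big(v_i^2\frac{x_j}{x_i}+v_j^2\frac{x_i}{x_j}\Big)
\ge v^\top A(t)v\ge\lambda ,
\]
by the arithmetic--geometric mean inequality. Hence $\max_ix_i(t)\ge e^{\lambda t}$.

(b) If the gap is zero, then $P=\{A_*\}$ and the claim is clear. Otherwise $\lambda$ is a simple eigenvalue of $A_*$, with unit eigenvector $v$. The derivative of $\lambda_1$ at $A_*$ in the direction $A-A_*$ is $v^\top(A-A_*)v$, so optimality gives $v^\top Av\ge\lambda$ for all $A\in P$. For $w\perp v$, the hypothesis gives
\[
w^\top Aw\le\big(\lambda_2(A_*)+\|A-A_*\|\big)\|w\|^2\le\lambda\|w\|^2 .
\]
Write $x=\xi v+w$ with $w\perp v$, and let $V=\xi^2-\|w\|^2$. By symmetry, the cross terms cancel in
\[
\dot V=2(\xi v-w)^\top A(t)(\xi v+w)=2\big(\xi^2v^\top A(t)v-w^\top A(t)w\big)\ge2\lambda V .
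\]
From $x(0)=v$ we obtain $\|x(t)\|^2\ge V(t)\ge e^{2\lambda t}$.
\end{proof}

The logarithmic test function in (a) is classical. It underlies the Donsker--Varadhan formula \cite{DV} and the comparison of a time-dependent parabolic operator with its average \cite{HSV}. Part (b) uses an indefinite Lyapunov function in the manner of Chetaev. Symmetry is essential in (a): for general Metzler matrices, the equivalence between switched and fixed stabilizability holds in dimension two and fails in higher dimension \cite{BCV12}.

\subsection{How switching can help}

The next lemma applies to both kinds of time. It uses a known mechanism, in which the most expanding direction is sent onto a less expanding one (see Bochi and Morris \cite[Example 1.1]{BM}). Because a polytope is connected, a change of sign is enough to trigger it.

\begin{lemma}\label{l-swap}
Let $P$ be symmetric, let $A\in P$, and let $v$ be a unit eigenvector for $\lambda_1(A)$. In discrete time assume $A\succ0$. If $v^\top\Phi(T)v<0$ for some signal and some $T$, then
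\[
\ls\le\frac{\lambda_1(A)+\lambda_2(A)}2,\qquad\text{resp.}\qquad \rs\le\sqrt{\lambda_1(A)\lambda_2(A)} .
\]
These bounds hold even if only periodic signals are allowed.
\end{lemma}

\begin{proof}
The intermediate value theorem gives a signal, of some duration $T_0$, whose transition matrix $W$ satisfies $v^\top Wv=0$. In continuous time, stop the given signal at a suitable moment. In discrete time, deform it linearly into the constant signal $A$.

Let $H=e^{tA}$, resp.\ $H=A^t$, and let $h_1\ge h_2$ be its two largest eigenvalues. Then $H=h_1vv^\top+R$ with $\|R\|=h_2$. The term in $h_1^2$ vanishes from $HWH$, so that
\[
\|HWH\|\le3\|W\|\,h_1h_2 .
\]
The matrix $HWH$ belongs to a signal of duration $2t+T_0$. Repeat this signal periodically, and let $t\to\infty$.
\end{proof}

\begin{corollary}\label{c-three}
Every symmetric segment in dimension two satisfies $\ls=\lf$. In dimension three there is a symmetric segment with $\lf=1$ and $\ls<0$.
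\end{corollary}

\begin{proof}
In dimension two, diagonalize $A_1$ in an orthonormal basis. After changing the sign of a basis vector if necessary, $A_2$ is Metzler, and Theorem~\ref{t-easy} applies. In dimension three, take
\[
A_1=\begin{bmatrix}-1&0&1\\0&-9&5\\1&5&-2\end{bmatrix},\qquad
A_2=\begin{bmatrix}7&0&-1\\0&-1&-5\\-1&-5&6\end{bmatrix}.
\]
The eigenvalues of $A_1$ are $1$ and $(-13\pm\sqrt{105})/2$, and its leading eigenvector is $a=(1,1,2)^\top$. Since $a^\top A_2a=a^\top a$, we have $\lf=1$.

The matrix $A_2-8I$ is obtained from $A_1$ by changing the sign of the third coordinate, so its leading eigenvector is $a'=(1,1,-2)^\top$. The midpoint $M=\operatorname{diag}(3,-5,2)$ has leading eigenvector $e_1$. For large $t$, the number $a^\top e^{tA_2}e^{tM}a$ therefore has the sign of $(a^\top a')(a'^\top e_1)(e_1^\top a)=-2$. Lemma~\ref{l-swap} gives $\ls\le(\sqrt{105}-11)/4<0$.
\end{proof}

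\section{Products of orthogonal projections}

In this section we prepare the reductions by showing that a change of sign such as the one in Lemma~\ref{l-swap} cannot be detected. Symmetry creates two obstacles. First, a symmetric matrix that performs a step of a computation also performs the transposed step. Second, all the steps must be encoded in just two symmetric matrices. We deal with these in turn.

Products may repeat factors and may be empty. We will use the following fact several times.
\begin{quote}
(F) Given a rational $h\times h$ matrix $G\succ0$, one can compute a rational $4h\times h$ matrix $R$ with $G=R^\top R$.
\end{quote}
Indeed, Gaussian elimination writes $G=\sum_{i=1}^h\gamma_i\ell_i\ell_i^\top$ with rational vectors $\ell_i$ and rational $\gamma_i>0$, and each $\gamma_i$ is a sum of four rational squares.

\begin{problem}[\psign]
Given rational orthogonal projections $Q_1,\dots,Q_r$ on $\re^d$ and a rational vector $b$, is there a product $Q$ of these projections with $b^\top Qb<0$?
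\end{problem}

\begin{lemma}\label{l-proj}
There are $d$ and $r$ for which the \psign{} problem is undecidable.
\end{lemma}

\begin{proof}
We reduce from the emptiness problem for probabilistic automata. Its input consists of rational row-stochastic $h\times h$ matrices $M_1,\dots,M_k$, a rational probability vector $\alpha$, a zero-one vector $\omega$ and a rational $\tau$. It asks whether some product $M$ of the $M_i$ satisfies $\alpha^\top M\omega>\tau$. It is undecidable for some fixed $h$ and $k$ \cite{BC}.

With $\beta=\tau\one-\omega$, the question is whether $\alpha^\top M\beta<0$ for some $M$. In this form it is unaffected by positive scalings, so we assume $\|\alpha\|,\|\beta\|,\|M_i\|\le1$.

\emph{Step 1: making transposes harmless.} Define
\[
U=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
y=\begin{bmatrix}\beta\\e_1\end{bmatrix},\quad
z=\begin{bmatrix}\alpha\\e_2\end{bmatrix},\quad
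F_0=yz^\top,\quad F_i=M_i\oplus U\quad(1\le i\le k),
\]
and let $\mathcal F$ consist of $F_0,\dots,F_k$ and their transposes. We claim that $y^\top Fy<0$ for some product $F$ from $\mathcal F$ if and only if $\alpha^\top M\beta<0$ for some $M$.

If $M$ has $j$ factors, then $y^\top F_0(M\oplus U^j)y=\|y\|^2\alpha^\top M\beta$, which proves one direction. For the other, suppose that $\alpha^\top M\beta\ge0$ for all $M$. Cutting $F$ at the rank-one factors $F_0$ and $F_0^\top$ writes $y^\top Fy$ as a product of numbers
\[
p^\top(M'\oplus V)\,q,\qquad p,q\in\{y,z\},
\]
where $M'\oplus V$ is a product of matrices $F_i$ and $F_i^\top$ with $i\ge1$. In such a number, the block $M'$ contributes at least $-1$. The block $V$ is entrywise at least $I$, and at least each of its factors.

If $p=q$, then $V$ contributes a diagonal entry, which is at least $1$. Let $p=z$ and $q=y$. If a transposed factor occurs, then $V$ contributes $V_{21}\ge1$. If none occurs, the number equals $\alpha^\top M'\beta$, which is nonnegative by assumption. The case $p=y$, $q=z$ follows by transposition. All the numbers are thus nonnegative, and the claim holds.

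\emph{Step 2: passing to projections.} We build a symmetric block matrix $G$, indexed by a symbol $*$ and by two symbols $i',i''$ for each $i=0,\dots,k$. Its diagonal blocks are $I$, and
\[
G_{*i'}=\eta I,\qquad G_{i'i''}=\eta F_i,\qquad G_{i''*}=\eta I .
\]
The opposite blocks are the transposes of these, and all other blocks are zero. Choose a rational $\eta>0$ so small that $G\succ0$. Write $G=R^\top R$ by (F), and let $R_a$ be the block columns of $R$. Then $R_a^\top R_c=G_{ac}$, so $Q_a=R_aR_a^\top$ is an orthogonal projection. With $b=R_*y$ we have
\[
b^\top Q_{a_1}\cdots Q_{a_l}b=y^\top G_{*a_1}G_{a_1a_2}\cdots G_{a_l*}\,y .
\]
The right-hand side is zero or a positive multiple of $y^\top Fy$, for a product $F$ from $\mathcal F$. Every such $F$ occurs, because the two orientations of the triangle $*,i',i''$ give $\eta^3F_i$ and $\eta^3F_i^\top$. This completes the reduction, with $r=2k+3$ and $d=4r(h+2)$.
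\end{proof}

We fix these values of $d$ and $r$ from now on, and put $n_0=1+4d(2r+1)$. For an integer $N\ge1$, define the $n_0\times n_0$ matrix
\[
\Lambda=\operatorname{diag}\big(0,\ NI_{4d},\ (N+1)I_{4d},\ \dots,\ (N+2r)I_{4d}\big).
\]
For $0<s\le1$, let $s^\Lambda$ be the diagonal matrix with entries $s^{\Lambda_{ii}}$. The next lemma replaces the $r$ projections by a single one. The time spent in the diagonal mode selects which of them is applied.

\begin{lemma}\label{l-two}
Let $N\ge1$, and let $\theta\in(0,1)$ be rational. From an instance of \psign{} one can compute a rational orthogonal projection $\Pi$ on $\re^{n_0}$ with the following properties.
\begin{itemize}
\item[(i)] If the answer is no, every product of $\Pi$ and of matrices $s^\Lambda$, $0<s\le1$, has a nonnegative $(1,1)$ entry.
\item[(ii)] If the answer is yes, some product of $\Pi$ and $\theta^\Lambda$ has a negative $(1,1)$ entry.
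\end{itemize}
\end{lemma}

\begin{proof}
For $j=1,\dots,r$, let
\[
p_j(s)=s^N(1-s)\prod_{1\le i\le r,\ i\ne j}(s-\theta^i)^2 .
\]
By Hermite interpolation, there is a rational polynomial $q$ of degree at most $2r$ such that $p_0(s)=1+s^Nq(s)$ vanishes at $1$ and has double roots at $\theta,\dots,\theta^r$. Since $p_0$ has at most $2r+2$ monomials, Descartes' rule of signs shows that these are all its positive roots, with exactly these multiplicities. As $p_0(0)=1$, it follows that $p_0\ge0$ on $[0,1]$. The same is clearly true of $p_1,\dots,p_r$.

Put $\phi(s)=s^N(1+s+\dots+s^{2r})/(2r+1)$, and define $C(s)$ and $C_0,\dots,C_{2r}$ by
\begin{equation}\label{e-C}
C(s)=\phi(s)I+\eta^2\Big(p_0(s)\,bb^\top+\sum_{j=1}^rp_j(s)Q_j\Big)
=\eta^2bb^\top+\sum_{i=0}^{2r}s^{N+i}C_i .
\end{equation}
As $\eta\to0$, each $C_i$ tends to $I/(2r+1)$. Choose a rational $\eta>0$ with all $C_i\succ0$, and write $C_i=R_i^\top R_i$ by (F). Stack the row $\eta b^\top$ and the blocks $R_0,\dots,R_{2r}$ into an $n_0\times d$ matrix $J$. Then
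\[
J^\top s^\Lambda J=C(s),\qquad J^\top J=C(1)=I,\qquad J^\top e_1=\eta b .
\]
Thus $\Pi=JJ^\top$ is an orthogonal projection. Since $s^\Lambda e_1=e_1$, we have
\begin{equation}\label{e-word}
\big(s_0^\Lambda\,\Pi\,s_1^\Lambda\,\Pi\cdots s_l^\Lambda\,\Pi\,s_{l+1}^\Lambda\big)_{11}
=\eta^2\,b^\top C(s_1)\cdots C(s_l)\,b .
\end{equation}

(i) A product without $\Pi$ has $(1,1)$ entry equal to $1$. Any other product has the form in \eqref{e-word}, after merging adjacent diagonal factors and inserting $1^\Lambda=I$ where needed. By \eqref{e-C}, each $C(s_i)$ is a nonnegative combination of $I,bb^\top,Q_1,\dots,Q_r$. Expand, and cut at the factors $bb^\top$. This writes \eqref{e-word} as a nonnegative combination of products of numbers $b^\top Qb\ge0$.

(ii) We have $C(\theta^j)=\phi(\theta^j)I+\gamma_jQ_j$ with $\phi(\theta^j)>0$ and $\gamma_j>0$. After positive scaling, the powers of this matrix converge to $Q_j$. Hence $b^\top Q_{j_1}\cdots Q_{j_l}b<0$ implies
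\[
b^\top C(\theta^{j_1})^K\cdots C(\theta^{j_l})^K\,b<0
\]
for large $K$. Now apply \eqref{e-word}, using $(\theta^j)^\Lambda=(\theta^\Lambda)^j$.
\end{proof}

Restarting an automaton by a rank-one matrix, as in Lemma~\ref{l-proj}, is a device of \cite{BT}. The matrix $J$ is a rational version of Naimark's dilation \cite[Chapter 4]{Paulsen}. The role of the interpolation is to keep all the intermediate dwell times harmless.

\section{Undecidability of continuous-time stabilizability}

We now show that Theorem~\ref{t-easy} is sharp. The segments below violate condition (a) in a single pair of entries, and condition (b) by an arbitrarily small factor.

\begin{theorem}\label{t-ct}
Let $\varepsilon>0$. Continuous-time stabilizability by switching is undecidable for symmetric rational segments $\conv\{A_1,A_2\}$ in dimension $2n_0$, even under all of the following restrictions:
\begin{itemize}
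\item[(a)] $A_2$ is entrywise nonnegative, and $A_1$ is a fixed matrix (depending only on $\varepsilon$) that is diagonal except for one symmetric pair of negative entries;
\item[(b)] $A_1$ minimizes $\lambda_1$ on the segment, $\lambda_1(A_1)=0$, $\lambda_2(A_1)=-1$, and $\|A_2-A_1\|\le1+\varepsilon$;
\item[(c)] either $\ls=0$ or $\ls\le-1/2$.
\end{itemize}
In particular, no algorithm computes $\ls$ for these segments with error less than $1/4$.
\end{theorem}

\begin{proof}
We reduce from \psign. Fix an integer $N\ge(2r+n_0)/\varepsilon$, and apply Lemma~\ref{l-two} with $\theta=1/2$. Let $D=-\Lambda/N$ and $E=e_1e_1^\top$. Split $\Pi=\Pi_+-\Pi_-$ into its entrywise positive and negative parts, and set
\begin{equation}\label{e-seg}
A_1=\begin{bmatrix}D-E/2&-E/2\\-E/2&D-E/2\end{bmatrix},\qquad
A_2=\frac1N\begin{bmatrix}\Pi_+&\Pi_-\\\Pi_-&\Pi_+\end{bmatrix}.
\end{equation}
Property (a) is clear.

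On vectors $(x,-x)$, the matrices $A_1$ and $A_2$ act as $D$ and $\Pi/N$. On vectors $(x,x)$, the matrix $A_1$ acts as $D-E$. So $A_1$ has the simple eigenvalue $0$, with eigenvector $v=(e_1,-e_1)/\sqrt2$, and moreover $\lambda_2(A_1)=-1$ and $\|A_1\|=1+2r/N$. The row sums of $A_2$ are at most $n_0/N$, whence $\|A_2-A_1\|\le1+\varepsilon$. Finally $v^\top A_2v=\Pi_{11}/N\ge0$, so $\lambda_1\ge0$ on the whole segment. This proves (b).

Take a signal $A(t)=(1-u(t))A_1+u(t)A_2$. Then $v^\top\Phi(T)v=\Psi(T)_{11}$, where $\Psi$ is the transition matrix of $\dot x=\big((1-u)D+u\Pi/N\big)x$. Iterating the variation of constants formula gives the absolutely convergent series
\begin{multline*}
\Psi(T)=Z(T,0)+\sum_{l\ge1}N^{-l}\int_{0<t_1<\dots<t_l<T}u(t_1)\cdots u(t_l)\\
\times Z(T,t_l)\,\Pi\,Z(t_l,t_{l-1})\cdots\Pi\,Z(t_1,0)\,dt_1\cdots dt_l .
\end{multline*}
Here $Z(t,t')=\exp\big(D\int_{t'}^t(1-u)\big)$ is of the form $s^\Lambda$ with $0<s\le1$.

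Suppose that the answer is no. The first term has $(1,1)$ entry $1$, and by Lemma~\ref{l-two}(i) every other term has a nonnegative $(1,1)$ entry. Hence $v^\top\Phi(T)v\ge1$ for all signals and all $T$. The system is not stabilizable, and $\ls=\lf=0$.

Suppose that the answer is yes, and take the product given by Lemma~\ref{l-two}(ii). We have $\theta^\Lambda=e^{(N\log2)D}$, and $e^{-t}e^{t\Pi}\to\Pi$ as $t\to\infty$. Replacing each factor $\Pi$ by a long stay at $A_2$ therefore yields a signal with $v^\top\Phi(T)v<0$. Lemma~\ref{l-swap}, applied to $A_1$, gives $\ls\le-1/2$.
\end{proof}

The difficulty is not caused by marginal stability. After adding $I/4$ to both vertices, every matrix in the segment has an eigenvalue of at least $1/4$, and $\ls$ is either equal to $1/4$ or at most $-1/4$. Long stays that approximate (oblique) projections are also used in \cite{SLL} to pass from discrete to continuous time.

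\section{Discrete-time stabilizability with switching uncertainty}

In this section signals range over the entire polytope. This is the variant for which Vlassis and Jungers knew of no analysis.

\subsection{Positive definite matrices}

\begin{theorem}\label{t-pd}
Let $\varepsilon\in(0,1)$. Discrete-time stabilizability by switching is undecidable for segments between two rational positive definite matrices of size $n_0$, even if $\rf=1$ and either $\rs=1$ or $\rs\le\varepsilon$. Consequently, no algorithm approximates $\rs$ within a constant factor on all such positive definite segments.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l-two} with $N=1$ and a rational $\theta\in(0,\varepsilon^2]$. Take $A_1=\theta^\Lambda$ and $A_2=I+\Pi$. The matrices of the segment are
\[
\big((1-u)\theta^\Lambda+uI\big)+u\Pi,\qquad0\le u\le1 .
\]
Their $(1,1)$ entries are at least $1$ and $\|A_1\|=1$, so $\rf=1$.

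Expand a product of such matrices. The terms without $\Pi$ contribute exactly $1$ to its $(1,1)$ entry. If the answer is no, the other terms contribute nonnegative amounts. Then $\Phi(T)_{11}\ge1$ for every signal, the system is not stabilizable, and $\rs=1$.

If the answer is yes, then Lemma~\ref{l-two}(ii) and the limit $2^{-K}A_2^K\to\Pi$ give a signal with $\Phi(T)_{11}<0$. Lemma~\ref{l-swap}, applied to $A_1$, yields $\rs\le\sqrt\theta\le\varepsilon$.
\end{proof}

Johnson and Hillar \cite{JH} showed that a word in two positive definite matrices can have a negative eigenvalue. As a byproduct of the proof above, it is undecidable whether all words in two given positive definite matrices have a positive $(1,1)$ entry.

\subsection{Matrices with positive entries}

One might expect Theorem~\ref{t-easy} to have a discrete-time version. The next result excludes this, even when both of its hypotheses are imposed: the entries are positive, and the segment is arbitrarily short compared with the spectral gap.

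\begin{theorem}\label{t-pos}
There is an $n$ such that, for every $\varepsilon>0$, discrete-time stabilizability by switching is undecidable for segments between two symmetric rational $n\times n$ matrices that have positive entries and lie within distance $\varepsilon$ of $\one\one^\top/n$. The same holds if signals are restricted to the two vertices.
\end{theorem}

\begin{proof}
We again reduce from \psign. In $\re\oplus\re^d$, let $f=(1,0)$ and $\bar b=(0,b)$, and define
\[
S_0=f\bar b^\top+\bar bf^\top,\qquad S_j=0\oplus Q_j\quad(1\le j\le r).
\]
If the answer is no, then
\begin{equation}\label{e-S}
f^\top Sf\ge0\quad\text{for every product $S$ of }S_0,\dots,S_r .
\end{equation}
To see this, expand each $S_0$ and cut at the rank-one factors. For a product $S'$ of $S_1,\dots,S_r$, we have $f^\top S'f\in\{0,1\}$, $f^\top S'\bar b=\bar b^\top S'f=0$, and $\bar b^\top S'\bar b\ge0$.

\emph{Step 1: encoding the $S_j$ in the powers of one matrix.} For $0\le j\le r$, let
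\[
q_j(s)=\prod_{0\le i\le r,\ i\ne j}(s-2^{-2i-1})^2,
\qquad\text{and write}\qquad
\sum_{j=0}^rq_j(s)S_j=\sum_{i=0}^{2r}s^iT_i .
\]
Choose a rational $\kappa>0$ such that all the matrices $\frac12\big(\frac{I}{2r+1}\pm\kappa T_i\big)$ are positive definite. Factor them as $(R_i^\pm)^\top R_i^\pm$ by (F), and stack the $R_i^\pm$ into a matrix $J$. Let $L$ be diagonal, with the entry $\pm2^{-i}$ on the rows of $R_i^\pm$. For integers $t\ge0$,
\begin{equation}\label{e-mom}
J^\top L^tJ=
\begin{cases}
\frac1{2r+1}\sum_{i=0}^{2r}2^{-it}\,I&\text{if $t$ is even},\\[3pt]
\kappa\sum_{j=0}^rq_j(2^{-t})S_j&\text{if $t$ is odd}.
\end{cases}
\end{equation}
In particular $J^\top J=I$. Each matrix \eqref{e-mom} is a nonnegative combination of $I,S_0,\dots,S_r$, and $J^\top L^{2j+1}J$ is a positive multiple of $S_j$ for $0\le j\le r$. With $\Pi=JJ^\top$ and $g=Jf$, we have
\begin{equation}\label{e-g}
g^\top L^{t_0}\Pi L^{t_1}\cdots\Pi L^{t_l}g=f^\top(J^\top L^{t_0}J)\cdots(J^\top L^{t_l}J)f .
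\end{equation}

\emph{Step 2: the segment.} For a rational $\eta\in(0,1)$, let
\[
B_1=\begin{bmatrix}1&0\\0&\eta L\end{bmatrix},\qquad
B_2=\begin{bmatrix}1&\eta g^\top\\\eta g&\eta\Pi\end{bmatrix}.
\]
Pad these with zero rows and columns until their size $n$ is a perfect square. The unit vector $e=\one/\sqrt n$ is then rational, and so is the Householder reflection $O$ that exchanges $e_1$ and $e$. Put $A_i=OB_iO$. As $\eta\to0$, both $A_i$ tend to $\one\one^\top/n$. Choose $\eta$ so that they have positive entries and are within $\varepsilon$ of this limit. It remains to analyze the similar pair $B_1,B_2$.

Let $W=B_{i_1}\cdots B_{i_T}$, and write $X_1=L$ and $X_2=\Pi$. To every interval $[p,q]$ with $p<q$ and $i_p=i_q=2$, assign the weight
\[
\eta^{q-p+1}\,g^\top X_{i_{p+1}}\cdots X_{i_{q-1}}\,g .
\]
By block multiplication, $W_{11}$ is the sum, over all families of pairwise disjoint such intervals, of the product of their weights. The empty family contributes $1$.

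\emph{Step 3: correctness.} If the answer is no, all weights are nonnegative by \eqref{e-S}, \eqref{e-mom} and \eqref{e-g}, so $W_{11}\ge1$. A product of matrices of the segment is a convex combination of products of vertices, and hence obeys the same bound. No signal is stabilizing.

If $b^\top Q_{j_1}\cdots Q_{j_l}b<0$, take
\[
W=B_2\,(B_1B_2)\,(B_1^{2j_1+1}B_2)\cdots(B_1^{2j_l+1}B_2)\,(B_1B_2).
\]
Each weight is now a positive multiple of $f^\top Sf$, where $S$ is a nonempty run of consecutive factors of $S_0S_{j_1}\cdots S_{j_l}S_0$. We have $S_jf=0$ for $j\ge1$ and $f^\top S_0f=0$, so only the full run has a nonzero weight. That weight has the sign of $b^\top Q_{j_1}\cdots Q_{j_l}b$, and so $W_{11}<1$. Also $W_{11}=e^\top(OWO)e>0$, because $OWO$ is a product of positive matrices. Finally,
\[
B_1^KWB_1^K\to W_{11}\,e_1e_1^\top\qquad(K\to\infty).
\]
Some product of vertices thus has norm less than one, and repeating it stabilizes the system.
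\end{proof}

Hiding a signed computation in a small perturbation of $\one\one^\top/n$ is an idea of Turakainen \cite{Turakainen}. Unlike Theorems~\ref{t-ct} and~\ref{t-pd}, Theorem~\ref{t-pos} concerns the exact threshold only, and makes no claim about approximation.

\section{Conclusion}

Symmetry splits the eight questions on polytopic uncertainty into six convex problems and two undecidable ones. In continuous time, stabilization by switching is again a convex problem if the matrices are Metzler, or if the uncertainty does not exceed the spectral gap of the best fixed matrix. Both conditions are sharp in the sense of Theorem~\ref{t-ct}, and neither helps in discrete time.

The theorems remain true if the signal may depend on the initial state, as it does under feedback. Indeed, whenever we proved non-stabilizability, we exhibited one state that no signal drives to zero. Whenever we proved stabilizability, one periodic signal worked for all states.

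The dimensions in our reductions are fixed but large, and we have not tried to reduce them. Corollary~\ref{c-three} settles continuous-time symmetric segments in dimension two, and shows that the semidefinite test fails in dimension three. We do not know whether stabilizability is decidable for two symmetric $3\times3$ matrices.

\end{document}
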